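# Least Headways of Convex Safe Distances for Sequentially Feasible MPC of Double-Integrator Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Platoon-centered model predictive control (MPC) relies on a safe distance that is sequentially feasible and convex in the speeds of both vehicles. Zhang and Du obtain these properties with a linear rule whose headway is close to the full braking time. This study asks how far the headway can be reduced by any convex rule between adjacent vehicles. It considers double integrators with speed and acceleration limits and no terminal constraint. When each vehicle must tolerate every move of its predecessor, we find the exact trade-off between the headway and relative-speed coefficients, and an optimal polyhedral rule. When the vehicles cooperate and the relative-speed coefficient is at least half a sampling step, we find the least total headway up to an additive term independent of the platoon size. Finally, take $n\ge2$ followers, equal brakes and a braking time of at least four steps. Limiting the total headway to a small fraction $H$ of the braking time then requires a relative-speed coefficient of order $\min\{1/H,\ln(n/H)\}$ braking times, and this order is attained.

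## 1. Introduction

Model predictive control [1] solves a constrained optimization problem at every time step. It can continue only if each step leaves the next problem feasible. This property, called sequential or recursive feasibility [2], is usually established by showing that the constraint set is control invariant [3]. In a platoon of connected and automated vehicles (CAVs), it depends on the safe distance constraint.

Safe distances based on the difference of two braking distances are classical [4][5], and they give invariant sets [6]. They are not convex in the predecessor's speed. Massera et al. [7] avoid this difficulty by treating that speed as data. Platoon-centered MPC cannot do so, because both speeds are decision variables. Gong, Shen and Du [8] (see also [9]) use a convex quadratic rule that ignores the predecessor's speed. Zhang and Du [10] use a linear rule with a headway coefficient $\delta_1$ and a relative-speed coefficient $\delta_2$. Sadraddini et al. [11] compute invariant sets for a different, additively disturbed platoon model by linear programming. These works certify particular sets. To our knowledge, the least headway over all convex safe distances has not been studied.

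This study therefore asks: **for which $(\delta_1,\delta_2)$ is there a convex, sequentially feasible rule that demands no more room than the linear rule whenever the gap is steady or closing?**

We distinguish two settings. In *pairwise* feasibility, each CAV must tolerate every admissible move of its predecessor. In *platoon-centered* feasibility, only the leader is uncontrolled. The table summarizes the answers for equal brakes as the sampling interval $\tau$ tends to zero. Here $h$ and $\lambda$ are $\delta_1\tau$ and $\delta_2\tau$ divided by the time needed to brake across the whole speed range.

| Safe distance | Setting | Headway |
|---|---|---|
| Linear [10] | pairwise | $h=1$ |
| Quadratic [8][9] | pairwise | $h=1/2$ |
| Best convex (Theorem 1) | pairwise | $h=(1-r^2)/2$, where $\lambda=-r-\ln(1-r)$, $0<r<1$ |
| Best convex (Theorem 2) | platoon-centered, mean as $n\to\infty$ | $h=\frac12\max\{1-\lambda,0\}^2$ |

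Thus, with equal brakes, pairwise convex rules allow every positive headway but not zero headway. With cooperation, the mean headway of a long platoon is the same as for the best nonconvex rules. Theorem 3 identifies the cost of convexity that remains when the *total* headway must be small.

Section 2 states the model, Section 3 proves the results, and Section 4 concludes.

## 2. MPC Model

An uncontrolled leader $i=0$ is followed by CAVs $i=1,\dots,n$. The MPC minimizes a convex cost over a finite horizon, subject to

$$x_i(k+1)=x_i(k)+\tau v_i(k)+\tfrac{\tau^2}{2}u_i(k),\qquad v_i(k+1)=v_i(k)+\tau u_i(k),\tag{1}$$

$$a_{min,i}\le u_i(k)\le a_{max,i},\qquad v_{min}\le v_i(k)\le v_{max},\tag{2}$$

$$x_{i-1}(k)-x_i(k)\ge L_i+d_i\big(v_i(k),v_{i-1}(k)\big).\tag{3}$$

Here $a_{min,i}<0\le a_{max,i}$, and $L_i$ is the spacing required when both vehicles drive at $v_{min}$. The leader also obeys (1)–(2), and its current input is known to the controller. A move satisfying (1)–(2) is called *admissible*. These are the CAV dynamics of [10] without lag and drag. No terminal constraint is imposed.

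We work in the frame moving at $v_{min}$, with time unit $\tau$ and speed unit $v_{max}-v_{min}$. Speeds then lie in $[0,1]$, and vehicle $i$ can lose at most

$$b_i=\frac{\tau|a_{min,i}|}{v_{max}-v_{min}}$$

of speed per step. We assume $b_i<1$. Its braking time is $1/b_i$ steps.

For a pair of adjacent vehicles, $v$ is the follower's speed, $s$ is the predecessor's speed, and $w=v-s$. A superscript $+$ denotes the next step, and $t_+=\max\{t,0\}$. The rule of [10] becomes

$$d(v,s)=\delta_1v+\delta_2(v-s).\tag{4}$$

**Definition 1.** Let $\delta_1,\delta_2\ge0$. A *safe distance of type* $(\delta_1,\delta_2)$ is a continuous function $d$ on $[0,1]^2$, nondecreasing in $v$, such that

$$0\le d(v,s)\le\delta_1v+\delta_2(v-s)\qquad\text{whenever }v\ge s.\tag{5}$$

Convex always means jointly convex. For convex $d$, the upper bound in (5) is equivalent to
$$d(0,0)\le0,\qquad d(1,1)\le\delta_1,\qquad d(1,0)\le\delta_1+\delta_2.$$
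The type therefore limits two distances: the gap when cruising at top speed, and the gap when approaching a slowest vehicle at top speed. We call $d$ *polyhedral* if it is a maximum of finitely many affine functions. In that case (3) is a finite list of linear inequalities.

**Definition 2.** The family $d_1,\dots,d_n$ is *sequentially feasible* if, from every state satisfying (2)–(3) and for every admissible move of the leader, the CAVs have admissible moves that preserve (3). A single $d_i$ is *pairwise feasible* if this holds for the two-vehicle platoon led by vehicle $i-1$.

Sequential feasibility keeps the MPC feasible for every horizon and every admissible prediction of the leader. Pairwise feasibility of all the $d_i$ implies it, since moves can be chosen from front to back.

## 3. MPC Sequential Feasibility under Convex Safe Distances

This section first reduces feasibility to an inequality between speeds, and then treats the pairwise and platoon-centered settings. Put
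$$\kappa=\delta_2+\tfrac12,\qquad e_i(v,s)=d_i(v,s)+\tfrac12(v-s).$$
If $d_i$ has type $(\delta_{1,i},\delta_2)$, then $e_i$ is strictly increasing in $v$ and

$$0\le e_i(v,s)\le\delta_{1,i}v+\kappa(v-s)\qquad(v\ge s).\tag{6}$$

**Lemma 1.** (i) The family is sequentially feasible if and only if, for all speeds and every admissible $v_0^+$, there are admissible $v_1^+,\dots,v_n^+$ with

$$e_i(v_i,v_{i-1})\ge v_i-v_{i-1}+e_i(v_i^+,v_{i-1}^+),\qquad i=1,\dots,n.\tag{7}$$

(ii) Let $T_0(v)=(v-b_0)_+$, and let $(v-b_i)_+\le T_i(v)\le v$ for $i\ge1$. Let each $f_i$ be a maximum of finitely many functions $pv-qs-c$ with $p\ge1$ and $q\ge0$. Suppose that $f_i\ge w$ when $w\ge0$, and that

$$f_i(v,s)\ge v-s+f_i\big(T_i(v),T_{i-1}(s)\big)\quad\text{on }[0,1]^2,\tag{8}$$

$$f_i(0,0)=0,\qquad f_i(1,1)\le\delta_{1,i},\qquad f_i(1,0)\le\delta_{1,i}+\kappa.\tag{9}$$

Then the functions $d_i=\max\{f_i-w/2,\ w/2,\ 0\}$ form a sequentially feasible family of nonnegative polyhedral safe distances of types $(\delta_{1,i},\delta_2)$.

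**Proof:** (i) In one step a gap decreases by $(w+w^+)/2$. The hardest state with given speeds has equality in every constraint (3). From that state, (3) is preserved exactly when $d_i(v,s)-(w+w^+)/2\ge d_i(v^+,s^+)$ for every pair. This is (7).

(ii) Here $e_i=\max\{f_i,w,w/2\}$, which equals $f_i$ when $w\ge0$. Convexity and (9) give the type. Moreover, $e_i\le\max\{f_i,0\}$ everywhere. Choose $v_i^+=T_i(v_i)$ for $i\ge1$. Since $v_0^+\ge T_0(v_0)$ and $f_1$ is nonincreasing in $s$, Equation (8) gives, for every pair,
$$w+e_i(v^+,s^+)\le\max\{f_i(v,s),w\}\le e_i(v,s).\qquad∎$$

### 3.1. Pairwise feasibility

Consider one pair. Let $b$ be the follower's braking limit and $a$ the predecessor's.

For the linear rule (4), only full braking by both vehicles matters, and (7) reads
$$(\delta_1+\kappa)\min\{v,b\}-v\ \ge\ \kappa\min\{s,a\}-s.$$
This holds for all $v,s$ exactly when $\delta_2\le\frac12$ and $\delta_1+\kappa\ge1/b$. The threshold $\delta_1=1/b-1$ in [10] is therefore the best possible for (4).

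For a general convex rule, the main idea is to run the backward iteration for invariant sets [3] along the edge $s=0$, with one additional step that uses convexity. This generates supporting lines that every feasible rule must respect. We then extend those lines to planes that form a feasible rule.

Starting from $c_0=0$, define for $j\ge0$

$$z_j=j(1-b)-c_j-\delta_1,\qquad y_j=\frac{(z_j)_+}{1-a},\qquad\theta_j=jb-ay_j,\qquad c_{j+1}=c_j+\theta_j.\tag{10}$$

Let $K$ be the first index with $\theta_K\ge1$, and set $K=\infty$ if there is none. Note that $y_0=\theta_0=c_1=0$. With $\rho=1-b/a$, direct substitution gives

$$\theta_j=\min\Big\{jb,\ \frac{a(c_j+\delta_1)-j(a-b)}{1-a}\Big\},\tag{11}$$

$$z_{j+1}=z_j+1-b-\theta_j,\tag{12}$$

$$\theta_{j+1}-\rho=\frac{\theta_j-\rho}{1-a}\qquad\text{if }z_j\ge0\text{ and }z_{j+1}\ge0.\tag{13}$$

**Lemma 2.** If $\theta_j\ge1-b$, then $\theta_{j+1}\ge1$. If $K=\infty$, then $j-c_j\to\infty$. If $K<\infty$, then $\theta_j\ge0$ for all $j\le K$.

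**Proof:** If $\theta_j\ge1-b$, then (12) gives $y_{j+1}\le y_j$, so $\theta_{j+1}\ge\theta_j+b\ge1$. Hence $K=\infty$ forces every $\theta_j<1-b$, and then $j-c_j\ge jb$.

Next let $j\ge1$ be the first index with $\theta_j<0$, if one exists. By (12), $y_j-y_{j-1}\le(1-b)/(1-a)$, so $\theta_j\ge(b-a)/(1-a)$. Thus $a>b$ and $\rho>0$. The inequality $\theta_j<0$ implies $z_j>0$ and $z_{j+1}>0$, so (13) gives $\theta_{j+1}<\theta_j$. By induction all later terms are negative. A finite $K$ must therefore precede $j$. ∎

**Lemma 3.** Every convex, pairwise feasible safe distance of type $(\delta_1,\delta_2)$ satisfies $e(v,0)\ge jv-c_j$ for all $j\ge0$ and $v\in[0,1]$.

**Proof:** The case $j=0$ follows from (6). Assume the claim for $j$.

First let the predecessor remain at speed zero. Since $v^+\ge v-b$, Equation (7) gives
$$e(v,0)\ge v+j(v-b)-c_j=(j+1)v-c_j-jb.$$

Next consider the speed pair $(v',a)=(1-a)(v,0)+a(1,1)$. Its predecessor can reach speed zero in one step. Convexity and (7) give
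$$(1-a)e(v,0)+a\delta_1\ \ge\ e(v',a)\ \ge\ (1-a)v+j(v'-b)-c_j.$$
Rearranging,
$$e(v,0)\ge(j+1)v-c_j-\frac{a(c_j+\delta_1)-j(a-b)}{1-a}.$$
By (11), the larger of the two lower bounds is $(j+1)v-c_{j+1}$. ∎

**Lemma 4.** Suppose that $K<\infty$ and $\delta_1+\kappa\ge K-c_K$. Define

$$q_j=1+y_{j-1},\qquad\ell_j(v,s)=jv-q_js-c_j,\qquad f=\max_{1\le j\le K}\ell_j.\tag{14}$$

Then $f$ satisfies the hypotheses of Lemma 1(ii) with $T_0(s)=(s-a)_+$ and $T_1(v)=(v-b)_+$.

**Proof:** We have $\ell_1=v-s$, so $f\ge w$. Lemma 2 gives $c_j\ge0$ for $j\le K$, so $f(0,0)=0$. The sequence $j-c_j$ increases up to $j=K$, so $f(1,0)=K-c_K$. From (10),

$$\ell_{j+1}(1,1)=\delta_1+\min\{z_j,0\}\le\delta_1.\tag{15}$$

This proves (9).

To prove (8) we need two facts. The first is that $y_j\le q_j$ for $1\le j\le K$. This is clear if $y_j=0$. Otherwise,
$$(1-a)y_j=z_j=\ell_j(1,1)-\delta_1+q_j-jb\le q_j-jb,$$
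so $y_j\le q_j-\theta_j\le q_j$.

The second is that $\ell_{K+1}\le\ell_K$ on $[0,1]^2$. Their difference is $v-(y_K-y_{K-1})s-\theta_K$, so it suffices to check $(1,0)$ and $(1,1)$. At $(1,0)$ it equals $1-\theta_K\le0$. At $(1,1)$ it is at most $1-\theta_K$ if $y_{K-1}=0$. If $y_{K-1}>0$, then (15) gives $\ell_K(1,1)=\delta_1\ge\ell_{K+1}(1,1)$.

Now fix $1\le j\le K$. If $v<b$, then $\ell_j(0,T_0(s))\le0$, so
$$w+\ell_j\big(T_1(v),T_0(s)\big)\le w\le f(v,s).$$
If $v\ge b$, the first fact gives $q_j(s-a)_+\ge y_j(s-a)$. Hence
$$w+\ell_j\big(T_1(v),T_0(s)\big)\le v-s+j(v-b)-y_j(s-a)-c_j=\ell_{j+1}(v,s)\le f(v,s),$$
where the last inequality uses the second fact when $j=K$. Maximizing over $j$ proves (8). ∎

**Theorem 1.** Let $a,b\in(0,1)$ and $\delta_1,\delta_2\ge0$. A convex, pairwise feasible safe distance of type $(\delta_1,\delta_2)$ exists if and only if

$$K<\infty\qquad\text{and}\qquad\delta_1+\delta_2+\tfrac12\ge K-c_K.\tag{16}$$

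When it exists, one can take $d=\max\{0,\ \ell_1-w/2,\dots,\ell_K-w/2\}$, which gives $K+1$ linear inequalities.

**Proof:** Lemma 3 and (6) give $\delta_1+\kappa\ge e(1,0)\ge j-c_j$ for every $j$. By Lemma 2 this implies (16). The converse follows from Lemmas 4 and 1(ii). ∎

Let $\delta_2^*$ be the least $\delta_2\ge0$ satisfying (16), with $\delta_2^*=\infty$ if $K=\infty$. It has a closed-form limit under fast sampling.

**Corollary 1.** Fix $\beta=a/b>0$ and $h=b\delta_1\in(0,\frac12)$, and put $r=\sqrt{1-2h}$. As $b\to0$,

$$b\,\delta_2^*\longrightarrow\begin{cases}\dfrac{-\beta r-\ln(1-\beta r)}{\beta^2},&\beta r<1,\\[2mm]\infty,&\beta r\ge1.\end{cases}\tag{17}$$

If $\beta r>1$, then $\delta_2^*=\infty$ for all sufficiently small $b$.

**Proof:** Let $m$ be the first index with $z_m>0$. For $j\le m$ we have $c_j=bj(j-1)/2$, and so
$$bz_j=jb(1-b/2)-\tfrac12(jb)^2-h.$$
Therefore $mb\to1-r$. Since $0<z_m\le1$, also $\theta_m\to1-r$, and thus $\theta_m-\rho\to(1-\beta r)/\beta$.

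Let $m'$ be the first index with $\theta_{m'}\ge1-b$. For small $b$ we have $m'>m$. By (12), $z_j$ increases from $m$ to $m'$, so (13) applies throughout this range. If $\beta r>1$, then $\theta_j$ decreases from $m$ onward, and $K=\infty$.

If $\beta r<1$, then $m'$ is finite, $\theta_{m'}\to1$, and (13) gives $a(m'-m)\to-\ln(1-\beta r)$. Hence
$$m'b\to1-r-\beta^{-1}\ln(1-\beta r).$$
Lemma 2 gives $K\in\{m',m'+1\}$, so $\delta_2^*=z_{m'}+O(1)$. The identity $az_{m'}=(1-a)(m'b-\theta_{m'})$ now yields (17). The case $\beta r=1$ follows because $\delta_2^*$ is nonincreasing in $\delta_1$, by Definition 1. ∎

The next bound holds at every sampling interval.

**Corollary 2.** Let $0<h\le1$, $(1-h/8)a\le b\le a$ and $\delta_1=h/a$. Then $aK\le4+\ln(1/h)$. In particular, (16) holds whenever $a\kappa\ge4+\ln(1/h)$.

**Proof:** Here $0\le\rho\le h/8$. Put $m=\lceil1/b\rceil$. For $j\le m$ we have $j(a-b)\le(a/b+a)\rho\le3h/8$. By (11) and induction, $c_j\ge0$ and $\theta_j\ge\min\{jb,5h/8\}$ for these $j$. Thus $\theta_m-\rho\ge h/2$.

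For $m\le j<K$ we have $\theta_j<1\le jb$, so $z_j>0$. Equation (13) then gives
$$1>\theta_j-\rho\ge\tfrac h2\exp\big(a(j-m)\big).$$
Hence $K\le m+1+\ln(2/h)/a$, and $aK\le\frac87+2+\ln(2/h)\le4+\ln(1/h)$. The last assertion follows from $c_K\ge0$. ∎

**Remark 1.** With equal brakes, Corollary 2 allows every $\delta_1>0$. If $\delta_1=0$, all $\theta_j$ vanish and no convex rule exists. If the predecessor brakes harder ($\beta>1$), the limiting headway threshold in (17) is $h=(1-\beta^{-2})/2$. This is $1+1/\beta$ times the headway $(1-\beta^{-1})/2$ that corresponds to the difference of the two braking distances at top speed.

**Remark 2.** Take $\tau=1$ s, speeds from 0 to 20 m/s and decelerations of 5 m/s², so that $a=b=\frac14$. For $\delta_1=1$,
$$(\theta_1,\dots,\theta_6)=\big(\tfrac14,\tfrac5{12},\tfrac59,\tfrac{20}{27},\tfrac{80}{81},\tfrac{320}{243}\big),\qquad K=6,\qquad c_6=\tfrac{239}{81}.$$
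The distances required beyond $L_i$ at top speed are as follows.

| Rule | Predecessor at top speed | Predecessor stopped |
|---|---|---|
| Linear [10] | 60 m | 70 m |
| Quadratic [8][9], reaction time $\tau$ | 60 m | 60 m |
| Theorem 1, seven linear inequalities | 20 m | 51 m |

### 3.2. Platoon-centered feasibility

If all vehicles share one braking limit and one function $d$, sequential feasibility is equivalent to pairwise feasibility, because the first pair has an uncontrolled leader. We now allow different $d_i$ and $b_i$. A CAV can then help its follower by braking less than it could, an idea familiar from coordinated emergency braking [12]. We determine how much headway this saves.

For real $v$, put
$$\Sigma_b(v)=\sum_{j\ge0}(v-jb)_+.$$
This function is convex and nondecreasing, and $\Sigma_b(v)=v+\Sigma_b((v-b)_+)$ for $v\ge0$. The braking distance from speed $v\ge0$ is $\Sigma_b(v)-v/2$.

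For a speed vector $\mathbf v$ and $0\le i\le n$, define
$$\Psi_i(\mathbf v)=\Sigma_{b_0}(v_0)+\sum_{j=1}^ie_j(v_j,v_{j-1}),\qquad S_i(v)=\min\{\Psi_i(\mathbf v):v_i=v\}.$$
Thus $S_i(v)-v/2$ is the least stopping room that the constraints leave to vehicle $i$ at speed $v$.

**Lemma 5.** For a sequentially feasible family, convex or not,

$$S_i(v)\ge v+S_i\big((v-b_i)_+\big),\qquad S_n(1)\ge\Sigma_{b_n}(1).\tag{18}$$

**Proof:** Let the leader brake fully and choose a response satisfying (7). Summation gives $\Psi_i(\mathbf v)\ge v_i+\Psi_i(\mathbf v^+)$ for every $i$. Each $S_i$ is nondecreasing and $v_i^+\ge(v_i-b_i)_+$, so the first inequality follows.

Continue this maneuver indefinitely. Each $\Psi_i$ is bounded, so each $\sum_kv_i(k)$ converges. All speeds therefore tend to zero, and $\Psi_n$ tends to $\Psi_n(\mathbf 0)=0$. Hence $\Psi_n(\mathbf v)\ge\sum_kv_n(k)\ge\Sigma_{b_n}(v_n)$. ∎

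**Theorem 2.** Let $b_0,\dots,b_n\in(0,1)$ and $\delta_2\ge\frac12$, and put $g_i=\Sigma_{b_i}(1-\kappa b_i)$.

(i) Every sequentially feasible family of types $(\delta_{1,i},\delta_2)$, convex or not, satisfies
$$\sum_{i=1}^n\delta_{1,i}\ \ge\ \sum_{i=1}^ng_i-\big(\delta_2-\tfrac12\big).$$

(ii) There is a sequentially feasible polyhedral family with $\delta_{1,1}=g_1+\delta_2-\frac12$ and $\delta_{1,i}=g_i$ for $i\ge2$.

**Proof:** (i) Let $m_i$ be the number of positive terms in the sum defining $g_i$, and put $s_i=1-m_ib_i$. Since $\kappa\ge1$, we have $s_i\in[0,1]$. Applying (18) $m_i$ times gives
$$S_i(1)\ge S_i(s_i)+\sum_{j<m_i}(1-jb_i)=S_i(s_i)+g_i+\kappa(1-s_i).$$
For $0\le i<n$, the definition of $S_{i+1}$ and (6) then give
$$S_{i+1}(1)\le e_{i+1}(1,s_i)+S_i(s_i)\le\delta_{1,i+1}+S_i(1)-g_i.$$
Summing over $i$ and using the second inequality in (18),
$$\sum_{i=1}^n\delta_{1,i}\ge\sum_{i=1}^ng_i+\big(\Sigma_{b_n}(1)-g_n\big)-\big(\Sigma_{b_0}(1)-g_0\big).$$
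The function $t\mapsto\Sigma_b(1)-\Sigma_b(1-tb)$ is concave and nondecreasing. It equals 0 at $t=0$ and 1 at $t=1$. Both parenthesized terms therefore lie in $[1,\kappa]$, which proves (i).

(ii) For $i\ge1$, define
$$T_i(v)=v-\min\{b_i,v/\kappa\},\qquad F_i(v)=\kappa v+\Sigma_{b_i}(v-\kappa b_i).$$
Checking the cases $v\le\kappa b_i$ and $v\ge\kappa b_i$ shows that $F_i(v)-F_i(T_i(v))=v$. Also $\kappa(s-T_i(s))\le s$ for $i\ge1$, and $s-T_0(s)\le s$. Hence
$$f_1=F_1(v)-s,\qquad f_i=F_i(v)-\kappa s\quad(i\ge2)$$
satisfy (8). They are at least $w$ when $w\ge0$. They satisfy (9) with the stated coefficients, because $F_i(0)=0$ and $F_i(1)=\kappa+g_i$. Lemma 1(ii) completes the proof. ∎

**Remark 3.** For equal brakes, the least mean headway coefficient tends to $g=\Sigma_b(1-\kappa b)$ as $n\to\infty$, with or without convexity. The least total headway stays bounded exactly when $\kappa b\ge1$, and otherwise grows linearly in $n$. If $b\to0$ with $b\delta_2=\lambda>0$, then $bg\to\frac12(1-\lambda)_+^2$. This is the last row of the table in Section 1.

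### 3.3. Feasibility with a small total headway

Let $b_0=\dots=b_n=b$. Without convexity, the choice $e(v,s)=\Sigma_b(v)-\Sigma_b(s)$ satisfies (7) with zero headway and $\kappa=\lceil1/b\rceil$. We show that with convexity, $\kappa$ must diverge as the total headway vanishes, and we find the rate.

Assume $n\ge2$, $b\le\frac14$ and $0<H\le\frac1{20}$. In Lemmas 6–7, fix a sequentially feasible family of types $(\delta_{1,i},\delta_2)$ in which $d_2,\dots,d_n$ are convex. We do not require $d_1$ to be convex, since the leader's speed is data for the MPC. Write
$$h_i=b\delta_{1,i},\qquad\Lambda=b\kappa,\qquad J=\lceil16(\Lambda+1)\rceil,\qquad\omega=2^{-J-3},$$
and suppose that $\sum_ih_i\le H$.

The idea is to find one state in which the required deceleration builds up along the platoon. The first CAV must brake almost fully. Each later CAV can reduce the requirement only in proportion to its headway, while a CAV with very little headway can be forced to increase it.

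**Lemma 6.** There are speeds $v_0,v_1$ with $0<v_1\le\frac14$ such that, when the leader brakes fully, (7) forces $v_1-v_1^+>(1-16H)b$.

**Proof:** Put $b'=(1-16H)b>0$. Suppose that $v_1^+=(v_1-b')_+$ and $v_0^+=(v_0-b)_+$ satisfy (7) for $i=1$ whenever $v_1\le\frac14$. Iterate from $(\frac14,\frac14)$ until both speeds vanish. With $m=\lfloor1/(4b)\rfloor$, we have $m\ge1/(8b)$ and $m+1>1/(4b)$, so
$$\frac H{4b}\ge e_1\big(\tfrac14,\tfrac14\big)\ge\Sigma_{b'}\big(\tfrac14\big)-\Sigma_b\big(\tfrac14\big)\ge16Hb\,\frac{m(m+1)}2>\frac H{4b}.$$
This is a contradiction, so the response fails at some pair with $v_1\le\frac14$. Every larger $v_1^+$ fails there too. Since some $v_1^+\ge0$ succeeds, we have $v_1>b'$, and every successful response has $v_1^+<v_1-b'$. ∎

**Lemma 7.** Let $i\ge2$ and $0<s\le\frac12$. Suppose that the predecessor slows from $s$ by $\sigma b$, where $0\le\sigma\le1$, that CAV $i$ slows from $s+w$ by $\sigma'b$, and that (7) holds for this pair.

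(i) If $w=2h_i$, then $\sigma'\ge\sigma-4h_i$.

(ii) If $h_i\le\omega/8$, there is a choice of $w\in[\omega,\frac1{16}]$, depending only on $i$ and $s$, for which $\sigma'\ge\sigma+\dfrac{w}{2(\Lambda+1)}$.

**Proof:** Put $\phi(w)=b\,e_i(s+w,s)$. By (6), $0\le\phi(w)\le h_i+\Lambda w$. For $0\le w\le\frac18$, the point $(s+w,s)$ is interior to the square, so $be_i$ has a subgradient $(p,-q)$ there. Strict monotonicity in $v$ gives $p>0$.

Apply the subgradient inequality at the next speed pair, together with (7), and then at $(1,1)$. This gives
$$p\sigma'-q\sigma\ge w,\qquad(p-q)(1-s)\le h_i+pw-\phi(w).$$
Since $s\le\frac12$ and $0\le\sigma\le1$, it follows that

$$p(\sigma'-\sigma)\ge w-2\big(h_i+pw-\phi(w)\big)_+.\tag{19}$$

For $w=2h_i$, the right side is at least $-2pw$. This proves (i).

For (ii), let $R(w)=\phi(w)/w$. Then $R(\frac18)\le\Lambda+1$ and $R(\omega)\ge0$. The $J$ differences $R(2w)-R(w)$, for $w=2^{-4},\dots,2^{-J-3}$, sum to at most $\Lambda+1$. Choose a $w$ whose difference is at most $\frac1{16}$. By convexity,
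$$pw-\phi(w)\le\phi(2w)-2\phi(w)\le w/8.$$
As $h_i\le w/8$, the right side of (19) is at least $w/2$. Also $p\le R(w)+\frac18\le\Lambda+1$. This proves (ii). ∎

**Theorem 3.** Let $n\ge2$, $b_0=\dots=b_n=b\le\frac14$ and $0<H\le\frac1{20}$. Let $\Lambda_n(H)$ be the infimum of $b(\delta_2+\frac12)$ over sequentially feasible families of types $(\delta_{1,i},\delta_2)$ with $b\sum_i\delta_{1,i}\le H$ and $d_2,\dots,d_n$ convex. Then

$$\min\Big\{\frac1{640H},\ \frac1{20}\ln\frac nH\Big\}-1\ \le\ \Lambda_n(H)\ \le\ \min\Big\{\frac8H,\ 4+\ln\frac nH\Big\}.\tag{20}$$

The upper bound is achieved with every $d_i$ polyhedral. In particular, for $H$ below an absolute constant, $\Lambda_n(H)$ has order $\min\{1/H,\ln(n/H)\}$, uniformly in $n$ and $b$.

**Proof:** *Lower bound.* Take $v_0,v_1$ from Lemma 6. Call CAV $i\ge2$ *close* if $h_i\le\omega/8$. Define $v_i=v_{i-1}+w_i$ successively as follows. If CAV $i$ is close and the increments already taken from Lemma 7(ii) sum to less than $\frac1{16}$, take $w_i$ from Lemma 7(ii). Otherwise take $w_i=2h_i$.

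Let $W$ be the final sum of the increments of the first kind. Then $W\le\frac18$, and $v_1,\dots,v_n$ are at most $\frac14+\frac18+2H<\frac12$. The construction is therefore valid at every stage.

Let the leader brake fully, choose a response satisfying (7), and write $v_i-v_i^+=\sigma_ib$. Admissibility gives $\sigma_i\le1$. Lemmas 6 and 7 give inductively $\sigma_i\ge1-20H\ge0$, and finally
$$1\ge\sigma_n\ge1-20H+\frac W{2X},\qquad X=\Lambda+1.$$
Thus $W\le40HX$. If $W\ge\frac1{16}$, then $X\ge1/(640H)$.

Otherwise every close CAV contributed at least $\omega$ to $W$. There are then at most $W/\omega$ close CAVs, and at most $8H/\omega$ other CAVs with $i\ge2$. Hence $n/2\le n-1\le48HX/\omega$. Since $X\ge1$,
$$\frac nH\le96X\,2^{16X+4}\le2^{28X}\le\exp(20X).$$
This proves the lower bound.

*Upper bound.* Apply Corollary 2 to every pair with $h=H/n$. This gives $\Lambda_n(H)\le4+\ln(n/H)$.

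For the other bound, give all the headway to the first CAV. Put
$$\delta_{1,1}=H/b,\qquad b'=(1-H/8)b,\qquad\kappa=8/(bH).$$
Let $f_1$ be the function of Lemma 4 for predecessor limit $b$ and follower limit $b'$, with $T_1(v)=(v-b')_+$. Corollary 2 permits this because $4+\ln(1/H)\le8/H$. For $i\ge2$, set $\delta_{1,i}=0$ and
$$f_i=\max\{\kappa w,w\},\qquad T_i(v)=T(v)=\big((1-1/\kappa)v-b'\big)_+.$$
Since $b'+1/\kappa=b$, we have $(v-b)_+\le T(v)\le T_1(v)\le v$. Consequently $T_i(v)-T_{i-1}(s)\le(1-1/\kappa)w_+$ for $i\ge2$, and
$$f_i\big(T_i(v),T_{i-1}(s)\big)\le(\kappa-1)w_+=f_i(v,s)-w.$$
Lemma 1(ii) applies and gives $\Lambda_n(H)\le8/H$. ∎

**Remark 4.** The constants in (20) are not optimized. The theorem shows that, for small $H$, one of two simple designs is always optimal up to a constant factor. The first shares the headway equally. The second gives it all to the first CAV, which then holds some braking capacity in reserve for its followers.

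**Remark 5.** With the lag $\eta_i\in[0,1)$ and drag $\varepsilon_i\ge0$ of [10], the net acceleration in physical units is $(1-\eta_i)u_i(k)+\eta_iu_i(k-1)-\varepsilon_iv_i(k)$. Suppose that $v_{min}\ge0$ and
$$B_i=(1-\eta_i)|a_{min,i}|-\eta_ia_{max,i}>0,\qquad(1-\eta_i)a_{max,i}+\eta_ia_{min,i}\ge\varepsilon_iv_{max}.$$
Then CAV $i$ can produce every net acceleration in $[-B_i,0]$, whatever its previous input. This is all that Lemma 1(ii) needs. The constructed families therefore remain sequentially feasible when each CAV's $b_i$ is computed from $B_i$. Their optimality is proved only for the dynamics (1).

## 4. Conclusion

This study determines the headway that convexity and sequential feasibility impose on safe distances between adjacent double-integrator vehicles. The pairwise trade-off is exact and is attained by finitely many linear inequalities, so an MPC with quadratic cost remains a quadratic program. For a fixed $\delta_2\ge\frac12$, cooperation makes the cost of convexity in the total headway bounded independently of the platoon size. For equal brakes and a small total headway, Theorem 3 gives the required relative-speed coefficient up to constant factors. Terminal constraints, string stability and constraints that couple non-adjacent vehicles are not treated.
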